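# Repeated Data Balancing Always Converges Exactly When the Balanced Pairs Form a Star

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint data balancing reweights a distribution so that two chosen variables become independent. When several pairs must be made independent, one can balance them in turn and repeat. We determine when this procedure works. It converges from every strictly positive distribution on finite alphabets if and only if one variable belongs to all the pairs. For every other graph of pairs, and every ordering of its edges, we construct a strictly positive periodic orbit. Along this orbit, the pair about to be balanced is always at total variation distance almost one from the product of its marginals, although all the constraints can be met simultaneously. The same dichotomy holds for scalar Gaussian variables, where failure occurs on an open set of covariances. Holding the target marginals fixed on a vertex cover restores convergence on every graph.

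## 1 Introduction

Training data often contain an undesired dependence between a label and an auxiliary factor, such as a demographic attribute or an image background. A standard remedy is to reweight the data until the two are independent [10, 14].

**Definition 1.1 (Balancing step).** For a distribution $P$ of $(X_v)_{v\in V}$ and a pair $e=\{i,j\}$, let
$$(T_eP)(x)=P(x)\,\frac{P(x_i)P(x_j)}{P(x_i,x_j)}.$$

Schrouff et al. [18] showed that this step need not amount to deleting an edge from the causal graph. It keeps the conditional distribution of the remaining variables given the pair, so it can move their marginals and create new dependencies. This matters because undesired dependencies rarely come alone, and mitigating one can amplify another [11].

An immediate response is to balance the offending pairs in turn until no dependence remains. If the target of each step were fixed in advance, this would be iterative proportional fitting, which converges whenever its constraints can be met [6]. In Definition 1.1, however, the target is recomputed from the current distribution, and the independence constraint is not convex. To our knowledge, convergence of this iteration has not been settled, even for two disjoint pairs.

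We settle it by turning the side effect identified in [18] into a mechanism, in which each step passes a signal to the marginals that it does not preserve. Our contributions are as follows: (1) we characterize the graphs of pairs for which repeated balancing always converges; (2) on every other graph, we construct strictly positive periodic orbits with nearly maximal dependence at every step; (3) we prove the same characterization for Gaussians, with failure on an open set; and (4) we give a graphical condition under which a small modification converges.

## 2 Preliminaries

We consider two classes of distributions. A *positive table* is a distribution with full support on a product of finite alphabets. A *Gaussian* is a centered, nondegenerate normal distribution on $\mathbb R^V$. Both classes are preserved by $T_e$. We write $D$ for Kullback–Leibler divergence and $\mathrm{TV}$ for total variation distance.

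### 2.1 Desired behavior of repeated balancing

Let $H=(V,E)$ be a simple graph with $m\ge1$ edges, listing the pairs that should be independent. Covariates that are never balanced are isolated vertices. Order the edges as $e_1,\dots,e_m$, put $e_{t+m}=e_t$, and define
$$P_t=T_{e_t}P_{t-1}.$$
A *sweep* consists of $m$ steps. A distribution is *balanced* if the endpoints of every edge are independent.

The constraints are always compatible, since every product distribution is balanced. We would like $P_t$ to converge to a balanced distribution.

### 2.2 Graphical framework

We call $H$ a *star* if some vertex lies in every edge. A step preserves the marginals of its two endpoints. Stars are therefore the graphs in which one marginal is protected at every step.

| Graph | Converges for all positive tables | Converges for all Gaussians | Next steps |
|---|---|---|---|
| Star | ✓ | ✓ | None needed |
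| Triangle | ✗ | ✗ | Pin two marginals |
| Two disjoint edges | ✗ | ✗ | Pin one marginal per edge |
| Any other graph | ✗ | ✗ | Pin a vertex cover |

*Table 1: Summary of the results. Pinning is defined in Section 4.*

## 3 Can repeated balancing get stuck?

Projections onto nonconvex sets often fail by settling into a loop that repeats after one sweep. That failure mode does not occur here.

**Proposition 3.1.** *If $P_0$ is a positive table and $P_m=P_0$, then $P_0$ is balanced.*

A periodic counterexample must therefore keep moving from one sweep to the next. The following example suggests what can drive such motion.

**Three variables with a linear relation.** Take a degenerate normal distribution with $X_1+X_2+X_3=0$, and balance the pairs $12,23,31$ in turn. After a pair with variances $a,b$ is balanced, the third variable has variance $a+b$. Starting from $1,1$, the variances run through the Fibonacci numbers. The squared correlation of the next pair tends to $(\sqrt5-1)/2$.

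This example relies on a deterministic relation and an unbounded state space. We show below that neither is needed.

## 4 Conditions for repeated balancing to converge

**Theorem 4.1.** *For every graph $H$ and every ordering of its edges, the following are equivalent.*

1. *$H$ is a star.*
2. *For all finite alphabets and every positive table $P_0$, the sequence $P_t$ converges.*
3. *For every Gaussian $P_0$, the sequence $P_t$ converges.*

*When they hold, the limit is balanced.*

Sufficiency follows from a more general statement. Choose an endpoint $i$ of each edge $e=\{i,j\}$, so that the chosen endpoints form a vertex cover. The *pinned* step is
$$(\widetilde T_eP)(x)=P(x)\,\frac{P_0(x_i)P(x_j)}{P(x_i,x_j)}.$$

**Proposition 4.2.** *Let $P_0$ be a positive table or a Gaussian. Apply pinned steps in any order that uses every edge infinitely often. The iterates converge to a balanced distribution in the same class.*

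On a star, choose the center for every edge. Its marginal never changes, so pinned and ordinary steps coincide.

The pinned step is an instance of conditional iterative proportional fitting [5], and Proposition 4.2 follows by a standard argument (Appendix A). The main work is necessity, which follows from Theorem 5.1 and Proposition 5.2.

## 5 Impact of balancing on the remaining variables

**Theorem 5.1.** *Suppose $H$ is not a star. For every ordering of its edges and every $\gamma\in(0,1)$, there is a positive table $P_0$ such that $(P_t)$ is periodic and, at every step with $e_t=\{i,j\}$,*
$$\mathrm{TV}\big(P_{t-1}(X_i,X_j),\ P_{t-1}(X_i)\otimes P_{t-1}(X_j)\big)\ \ge\ 1-\gamma .$$

The left side equals $\mathrm{TV}(P_{t-1},P_t)$, because the step preserves the conditional distribution given the pair. The sequence therefore does not converge.

The proof is in Appendix B and has three ingredients.

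**Moving marginals.** Each marginal is concentrated around a position on a large cycle. Since $H$ is not a star, every variable is left out of some step. We use that step to advance its position.

**Error correction.** Balancing makes its two endpoints independent noisy readings of the current position. Their midpoint is a more accurate reading. The preserved conditional distribution passes this midpoint to the other variables, leaving room to restore the marginals exactly.

**Full support.** If the weights applied to a cell multiply to more than one over a period, a tiny initial mass there eventually destroys the orbit. We arrange for these products to equal one on every cell. A fixed-point argument then gives a strictly positive table.

When $H$ consists of two disjoint edges, randomizing the order does not help. Each $T_e$ is idempotent, so every schedule that uses both edges infinitely often traverses the same orbit.

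### 5.1 Failure can persist under perturbation

**Proposition 5.2.** *Suppose $H$ is not a star, and fix an ordering of its edges. There is a nonempty open set of Gaussians from which the variances of the pair being balanced grow at least geometrically. If $I_t$ is the mutual information of that pair just before step $t$, then*
$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T I_t>0 .$$

The proof is in Appendix C.

## 6 Case study: one label and two auxiliary factors

Consider a label $Y$, factors $Z_1,Z_2$ and covariates $X$, distributed as a positive table.

Alternately balancing $(Y,Z_1)$ and $(Y,Z_2)$ always converges. One step may undo part of the other, but in the limit each factor is independent of the label. Both $P(Y)$ and $P(X\mid Y,Z_1,Z_2)$ are unchanged. The same holds for any number of factors.

Suppose we also balance $(Z_1,Z_2)$, hoping to remove a further spurious association. The graph becomes a triangle and the guarantee is lost. By Theorem 5.1, even the dependence between the label and each factor can return almost completely in every sweep. Pinning the marginals of $Y$ and $Z_1$ restores convergence.

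The same conclusions apply to balancing within strata of a further variable, since the iteration then runs separately in each stratum.

## 7 Related works

**Balancing with fixed targets.** Csiszár [6] proved convergence of cyclic information projections onto compatible linear constraints on a finite space. Liu et al. [12] study the statistical benefit of such balancing. Recent work gives convergence results for multiple push-forward constraints [9] and rates for two blocks of affine constraints [16]. In all these settings the targets are fixed. The cycling studied in [2, 4, 8] occurs when the targets cannot be met. Our constraints can always be met, and our tables have no zeros.

**Projections onto independence models.** The step $T_eP$ minimizes $D(P\|Q)$ over distributions $Q$ in which the pair is independent. Such reverse projections satisfy a Pythagorean inequality when the model is log-convex [7]. Log-convexity holds for conditional independence given all remaining variables, and Speed and Kiiveri [20] proved convergence of the corresponding cyclic algorithm for Gaussians. It fails for marginal independence inside a larger system. Peng and Ding [15] study a different iteration, which alternates fixed targets with projection onto a Bayesian network.

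**Sources of the techniques.** The observation that balancing acts on the rest of the distribution comes from [18], which studies a single step. The treatment of arbitrary orders in Appendix A follows the method of random Bregman projections [3]. Updating a distribution from two independent samples is the subject of quadratic dynamical systems [17], and pairwise interactions are used for error correction in population protocols [1]. We also use standard additive secret sharing and the averaging theorem of Seymour and Zaslavsky [19]. Results on Euclidean alternating projections between manifolds [13] are local and do not address the question considered here.

## 8 Discussion

Whether repeated balancing is guaranteed to work can be read from the list of pairs. If they share a variable, its marginal stays fixed and the constraints become effectively linear. Otherwise every marginal can move, and this motion can recreate dependence forever.

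**Limitations.** The alphabets in Theorem 5.1 are very large, and we do not prove that its orbits are stable. Failure on an open set is established only for Gaussians. Our results concern population distributions. A balanced limit need not yield a fair or robust predictor, which requires further conditions [18].

**Future work.** The classification for binary variables remains open. So does the classification for conditional independence constraints with different conditioning sets.

## A Conditions for repeated balancing to converge

**Proof of Proposition 3.1.** Let $\phi_t=\log(P_t/P_{t-1})$, which is a function of $x_{e_t}$. By assumption, $\sum_{t=1}^m\phi_t=0$. No other edge contains both endpoints $i,j$ of $e_t$. Fixing the remaining variables therefore shows that $\phi_t$ is a function of $x_i$ plus a function of $x_j$. Hence $P_{t-1}(x_i,x_j)$ factorizes and $\phi_t=0$, for every $t$. ∎

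**Proof of Proposition 4.2.** For $e=\{i,j\}$ with pinned endpoint $i$, let $\mathcal C_e$ be the set of distributions $Q$ in the class with $Q(x_i,x_j)=P_0(x_i)Q(x_j)$. For $Q\in\mathcal C_e$,
$$D(Q\|P)-D(Q\|\widetilde T_eP)=\mathbb E_{x_j\sim Q}\,D\big(P_0(X_i)\,\big\|\,P(X_i\mid x_j)\big)\ \ge 0.\tag{1}$$

The product $Q^*$ of the marginals of $P_0$ lies in every $\mathcal C_e$. Write $\Delta_e(P)$ for (1) with $Q=Q^*$. This function is continuous and vanishes exactly on $\mathcal C_e$. Since $D(Q^*\|P_t)$ is nonincreasing, the iterates stay in a compact subset of their class, and $\sum_t\Delta_{e_t}(P_{t-1})<\infty$.

Take a subsequence $P_{t_k}\to\bar P$, and suppose $\bar P$ lies outside some $\mathcal C_e$. Let $s_k$ be the first step after $t_k$ that uses such an edge. By (1),
$$D(\bar P\|P_{s_k-1})\le D(\bar P\|P_{t_k})\to0.$$
So $\Delta_{e_{s_k}}(P_{s_k-1})$ stays bounded away from zero, a contradiction. Thus $\bar P$ lies in every $\mathcal C_e$, and (1) gives $D(\bar P\|P_t)\downarrow0$. ∎

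## B Impact of balancing on the remaining variables: proof of Theorem 5.1

We prescribe periodic marginals (B.1), build a periodic system of weighted records with those marginals (B.2 and B.3), and convert it into a positive table (B.4 and B.5). Since $H$ is not a star, $m\ge2$.

### B.1 The marginals

Put $R=200$. A large integer $N\ge2R$ is fixed in Lemma B.1, and then $\theta>0$ is taken small. Asymptotic notation refers to $\theta\to0$, with constants depending on $H$ and $N$.

Time is taken modulo $Nm$. Let $S=\mathbb Z_{2N}$, and let $d$ be cyclic distance on $S$ truncated at $R$. This is a metric.

For each vertex $v$, choose an edge that does not contain it. Define a *clock* $c_v(t)\in S$ that starts at $0$ and increases by $2$ whenever that edge is balanced. Then:

- **(C1)** $c_v(t)=c_v(t-1)$ for $v\in e_t$.
- **(C2)** $c_v(t+m)=c_v(t)+2$.
- **(C3)** All entries of $c(t)$ and $c(t-1)$ are even and within distance $2$ of one another.

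For $s\in S$ and $z\in S^V$, define
$$\alpha_{v,t}(s)=\theta^{d(s,c_v(t))}/Z,\qquad \pi_t(z)=\prod_{v\in e_t}\alpha_{v,t}(z_v),$$
where $Z=\sum_s\theta^{d(s,0)}$. Note that $Z\ge1$ and $Z\to1$.

Write $\mathrm{GM}_k$ for the geometric mean over the $N$ times $t\equiv k\pmod m$. Because $R$ is even, $\sum_{c\text{ even}}d(s,c)=NR-R^2/2$ for both parities of $s$. Hence, for all $k,v,s,z$,
$$\mathrm{GM}_k\,\alpha_{v,t}(s)=g:=\theta^{R-R^2/(2N)}/Z,\qquad \mathrm{GM}_k\,\pi_t(z)=g^2.\tag{2}$$

### B.2 Blocks

A *block* $B$ has a home edge $e=e_k$, a type $u\in S^e$, a size $\omega_B\le1$ and a finite set of *records*. Each record $a$ has a weight $x(a)>0$ and a configuration $z(a)\in S^V$ that equals $u$ on $e$. Different records may have the same configuration. Write $\pi_t(a)=\pi_t(z(a))$.

Let $L=e_{k-1}\setminus e_k$ and $\ell=|L|\in\{1,2\}$. The weights below involve a block-specific constant $\kappa$, defined in (3).

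Every block has one **spare record** for each odd $s$ at distance at least $10$ from both entries of $u$. Its configuration equals $s$ at all vertices outside $e$, and its weight is $\kappa\theta^{\ell(R-1)}$. A block may also have one **main record**. We use the following blocks.

- **Base blocks.** There is one for each edge $e_k=\{i,j\}$, with $1\le k\le m$, and each type $u$. Its size is $1$. Put $u'=u_i-c_i(k)$ and $u''=u_j-c_j(k)$. If $d(u',u'')>48$, there is no main record. Otherwise let $\bar u$ be the midpoint of the short arc between $u'$ and $u''$, rounded to its even neighbor if it is a half-integer. The main record has entries $\bar u+c_v(k)$ outside $e_k$ and weight $\kappa\theta^{53}$.

- **Correction blocks.** Call $(t,v,s)$ a *site* if $v\notin e_t$ and $s\ne c_v(t)$. Each site has one block, with home edge $e_t$, type $c(t)|_{e_t}$ and size $\alpha_{v,t}(s)$. Its main record has configuration $c(t)$ with entry $v$ changed to $s$, and weight $\kappa\theta^5$.

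In each block, choose $\kappa$ so that
$$\mathrm{GM}_k\sum_{a\in B}x(a)\pi_{t-1}(a)=g^2,\tag{3}$$
and define
$$y_t(a)=\begin{cases}x(a)\pi_t(a),&t\not\equiv k,\\[4pt]\pi_t(u)\,\dfrac{x(a)\pi_{t-1}(a)}{\sum_{a'\in B}x(a')\pi_{t-1}(a')},&t\equiv k.\end{cases}\tag{4}$$
Call the fraction in (4) the *share* of $a$. Within a block, shares are proportional to $x(a)\psi_t(a)$, where
$$\psi_t(a)=\prod_{v\in L}\theta^{d(z_v(a),\,c_v(t-1))}.$$

**Lemma B.1.** *For sufficiently large $N$, every block has $\kappa=O(\theta^{-1/2})$. In particular, every weight $x(a)$ tends to zero.*

*Proof.* Write $\sum_ax(a)\psi_t(a)=\kappa\,\Theta(\theta^{h_t})$, where $0\le h_t\le4R$.

Suppose all entries of $c(t-1)$ are at cyclic distance at least $R$ from the entries of $u$ and of the main record. By (C3), some odd $s$ is adjacent to the clocks of all vertices in $L$. Its spare record contributes exponent $\ell(R-1)+\ell=\ell R$, and no record contributes a smaller exponent. Thus $h_t=\ell R$, except at a number of times $t\equiv k$ that is bounded independently of $N$.

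By (2), equation (3) says that $\mathrm{GM}_k\sum_ax(a)\psi_t(a)=(gZ)^\ell$. So $\kappa=\Theta(\theta^q)$, where $|q|\le C/N$ and $C$ is independent of $N$. Take $N\ge2C$. ∎

**Lemma B.2.** *For every block $B$ and site $(t,v,s)$,*
$$\frac{\omega_B}{\alpha_{v,t}(s)}\sum_{a\in B:\,z_v(a)=s}y_t(a)\ \longrightarrow\ \begin{cases}1,&B\text{ is the correction block of this site},\\0,&\text{otherwise}.\end{cases}$$

*Proof.* For a record $a$, put $\delta_v=d(z_v(a),c_v(t))$. Call $a$ *negligible* if $\omega_By_t(a)=o(\theta^{\delta_v})$ for every $v\notin e_t$ with $\delta_v>0$. We show that every record is negligible, except the main record of a correction block at its own time.

For the correction block of $(t_0,v_0,s_0)$, write $d_0=d(s_0,c_{v_0}(t_0))$, so that $\omega_B\le\theta^{d_0}$.

*(a) Spare records, $t\not\equiv k$.* At least one endpoint of $e_t$ carries the record's odd value. If both do, then $\pi_t(a)\le\theta^2$ by parity. Otherwise the other endpoint carries an entry of $u$, and $\pi_t(a)\le\theta^8$ by (C3). In both cases, $y_t(a)\le\kappa\theta^{R+1}=o(\theta^R)$.

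*(b) Main records, $t\not\equiv k$.* In a base block, all entries of the main record are within $50$ of one another. So $\delta_v\le\delta_{v'}+52$ for $v'\in e_t$, while $y_t(a)\le\kappa\theta^{53+\delta_{v'}}$.

In a correction block, take $v'\in e_t\setminus\{v_0\}$. Then $\delta_v\le\delta_{v'}+d_0+4$, while $\omega_By_t(a)\le\kappa\theta^{d_0+5+\delta_{v'}}$. Both records are negligible by Lemma B.1.

In the remaining cases $t\equiv k$, and we write $\omega_B\pi_t(u)=\Theta(\theta^h)$. By (C2), there is an even $\tau$ as follows.

- For a base block, $c(t)=c(k)+\tau\mathbf 1$ and $h=d(u',\tau)+d(u'',\tau)$.
- For a correction block, $c(t)=c(t_0)+\tau\mathbf 1$ and $h=d_0+2d(\tau,0)$.

*(c) Spare records, $t\equiv k$.* By (C3), $\psi_t(a)\le\theta^{\delta_v-2}$ for every $v\notin e_t$.

At most $20$ odd values lack a spare record. Some spare record therefore has its value within $21$ of one clock in $L$, and within $23$ of the other if there is one. That record has $\psi_t\ge\theta^{44}$. So the share of $a$ is at most $\theta^{\delta_v-46}$, which suffices when $h\ge49$.

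If $h\le48$, the block has a main record whose entries are within $48$ of the corresponding entries of $c(t)$. That record has $x\psi_t\ge\kappa\theta^{53+100}$. The share of $a$ is then at most
$$\theta^{R-1+\delta_v-2-153}=o(\theta^{\delta_v}).$$

*(d) Main record of a base block, $t\equiv k$.* Here $y_t(a)\le\theta^h$ and $\delta_v=d(\bar u,\tau)$.

- If $h\le1$, the rounding rule gives $\delta_v=0$.
- If $2\le h\le R$, neither distance in $h$ is truncated, since $d(u',u'')\le48$. So $\delta_v\le(h+1)/2<h$.
- If $h>R$, then $\delta_v\le R<h$.

The record is negligible in every case.

*(e) Main record of a correction block, $t\equiv k$.* If $t\ne t_0$, then $\delta_v\le d_0+d(\tau,0)<h$, so the record is negligible.

If $t=t_0$, it has $x\psi_t\ge\kappa\theta^{5+R+2(\ell-1)}$. Every spare record has $x\psi_t\le\kappa\theta^{\ell(R+7)}$. The main share therefore tends to $1$, as does $\pi_t(u)=Z^{-2}$. The record differs from $c(t_0)$ only at $v_0$, so it contributes only to its own site. ∎

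### B.3 A periodic system of records

For each edge $e$, partition all records into *$e$-groups*. Each block with home edge $e$ is one group, and every other record is a group by itself. Groups for different edges are regarded as different objects. The type of an $e$-group is the common restriction of its configurations to $e$. This defines $\pi_t(G)$ for every $e_t$-group $G$.

We need a construction that tolerates small perturbations. Let $\beta$ have one coordinate $\beta_t(G)$ for each time $t$ and $e_t$-group $G$, and one coordinate $\beta_{t,v,s}$ for each site.

**Lemma B.3.** *Fix a sufficiently small $\theta$. For $(\beta,\eta)$ near zero, there are positive measures $\mu_t$ on the records and positive numbers $w(G)$, all continuous in $(\beta,\eta)$, with the following properties.*

1. *For every $e_t$-group, $\mu_t(G)=w(G)\pi_t(G)(1+\beta_t(G))$. For each edge and type, the numbers $w(G)$ sum to $1-\eta$.*
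2. *At every site, $\mu_t(z_v=s)=\alpha_{v,t}(s)+\beta_{t,v,s}$.*
3. *The ratio $\mu_t/\mu_{t-1}$ is constant on each $e_t$-group. For each group, the product of these ratios over the $N$ steps of its edge is $1$.*

*At $(\beta,\eta)=0$, the $\mu_t$ are probability measures and $\mathrm{TV}(\mu_t,\mu_{t-1})>1-\gamma$.*

*Proof.* First take $(\beta,\eta)=0$. Introduce one unknown $\xi_B$ per block, and put $\mu_t(a)=\xi_B\omega_By_t(a)$. Set $w(B)=\xi_B\omega_B$ at the home edge of $B$, and $w(\{a\})=\xi_B\omega_Bx(a)$ at the other edges.

The first part of property 1 and the first part of property 3 follow from (4). By (2) and (3),
$$\mathrm{GM}_{k'}\,y_t(a)=x(a)g^2$$
for every residue $k'$. This gives the second part of property 3.

What remains is a linear system in $\xi$, with one equation per edge and type and one per site. Match these equations with the base blocks and the correction blocks respectively, and divide each site equation by $\alpha_{v,t}(s)$. The system is square and its right side is $\mathbf 1$.

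Its matrix tends to the identity. For the site equations, this is Lemma B.2. For the other equations, it holds because all weights $x(a)$ and all correction sizes tend to zero. For small $\theta$ the matrix is therefore invertible, and $\xi$ is close to $\mathbf 1$.

Property 1 shows that $\mu_t$ has total mass one. Blocks with home edge other than $e_t$ have total $\mu_t$-mass $o(1)$. Since $e_t\ne e_{t-1}$, we get $\mathrm{TV}(\mu_t,\mu_{t-1})\to1$. Now fix $\theta$.

For general $(\beta,\eta)$, let $b(G)$ be the geometric mean of $1+\beta_t(G)$ over the steps of its edge. In (3) and (4), multiply the value of each $\pi_t$ on each $e_t$-group $G$ by $(1+\beta_t(G))/b(G)$. Divide $w(G)$ by $b(G)$.

Each modified $\pi_t(a)$ still has geometric mean $g^2$, so the same identities hold. The linear system changes continuously, and hence remains invertible with a positive solution. ∎

### B.4 Full support and equal weights

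A *cell* is a tuple $(z,(G_e)_{e\in E})$, where $z\in S^V$ and $G_e$ is an $e$-group of type $z_e$. Records define distinct cells, because each record is alone in some group. Extend $\mu_t$ by zero to the other cells.

For an $e$-group $G$, let $F_{e,t}(G)$ be the product of its ratios $\mu_{t'}/\mu_{t'-1}$ over the steps $1\le t'\le t$ with $e_{t'}=e$. By property 3, $F_{e,t}$ is periodic. On cells, define
$$U_t=\prod_eF_{e,t}(G_e),\qquad K=\mu_0+\eta,\qquad \tilde\mu_t=KU_t=\mu_t+\eta U_t.$$
For an $e_t$-group, put $M_t(G)=\tilde\mu_t(G)/F_{e_t,t}(G)>0$.

For each edge $e$ and type $u$, let $\Delta_{e,u}$ be the simplex of probability vectors on the $e$-groups of that type. Let $\lambda$ be its uniform probability measure. At steps with $e_t=e$, define
$$\phi_{t,G}(p)=\frac{p_GM_t(G)}{\langle p,M_t\rangle},\qquad p\in\Delta_{e,u}.$$

For small $\eta>0$, we can choose $\beta$ so that
$$\tilde\mu_t(G)=\pi_t(G)\Big(w(G)+\eta\int\phi_{t,G}\,d\lambda\Big),\qquad \tilde\mu_t(z_v=s)=\alpha_{v,t}(s)\tag{5}$$
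for all $e_t$-groups and all sites. Indeed, by Lemma B.3 these equations read
$$\beta_t(G)=\eta\,\frac{\pi_t(G)\int\phi_{t,G}\,d\lambda-U_t(G)}{w(G)\pi_t(G)},\qquad \beta_{t,v,s}=-\eta\,U_t(z_v=s).$$
The right sides are $\eta$ times functions that are continuous and bounded for $\beta$ in a small closed ball and small $\eta\ge0$. Brouwer's theorem gives a solution, and this solution tends to zero with $\eta$.

Summing (5) over the groups of one type shows that $z_{e_t}$ has law $\pi_t$ under $\tilde\mu_t$. So $\tilde\mu_t$ is a probability measure. Together with the site equations, this shows that every $z_v$ has law $\alpha_{v,t}$.

We next use the following result.

**Averaging theorem [19].** *Let $\nu$ be a probability measure of full support on a path-connected space. Any finite family of continuous integrable real functions has the same averages under $\nu$ as over some finite list of points, with repetitions allowed.*

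Apply it on $\Delta_{e,u}$ to $\nu=\sum_Gw(G)\delta_G+\eta\lambda$, where $\delta_G$ is the point mass at the vertex $G$. Use the functions $\phi_{t,G}$ and
$$\chi_t(p)=\left|1-\frac{\pi_{t-m}(u)\langle p,M_t\rangle}{\pi_t(u)\langle p,M_{t-m}\rangle}\right|$$
for all $t$ with $e_t=e$. By repeating lists, we may give them a common length $n$. Denote them by $(p^{e,u,r})_{r\in\mathbb Z_n}$.

At steps with $e_t=e$, put
$$f_{e,t}(u,r)=\frac{\pi_t(u)}{n\langle p^{e,u,r},M_t\rangle},$$
and keep this value until the next such step. Equation (5) gives, at all times,
$$\sum_rp^{e,u,r}_G\,f_{e,t}(u,r)=F_{e,t}(G).\tag{6}$$

For $z\in S^V$ and $r\in\mathbb Z_n^E$, define
$$\hat P_t(z,r)=\Big(\sum_{(G_e)}K(z,(G_e))\prod_ep^{e,z_e,r_e}_{G_e}\Big)\prod_ef_{e,t}(z_e,r_e).$$
This sequence is periodic. It is strictly positive because $K>0$. By (6), it has three further properties.

- Its $z$-marginal is that of $\tilde\mu_t$.
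- For $e=e_t$, we have $\hat P_t(z_e=u,r_e=r)=f_{e,t}(u,r)\langle p^{e,u,r},M_t\rangle=\pi_t(u)/n$.
- The ratio $\hat P_t/\hat P_{t-1}$ depends only on $(z_{e_t},r_{e_t})$.

### B.5 The variables

For each edge $e=\{i,j\}$, split $r_e$ into two shares with $r_{e,i}+r_{e,j}=r_e$ in $\mathbb Z_n$. Choose the shares uniformly, and independently across edges. Let
$$X_v=\big(z_v,(r_{e,v})_{e\ni v}\big),$$
and let $P_t$ be the resulting law of $X$. It is a positive table.

Each single share is uniform given $(z,r)$. So $X_v$ has law $\alpha_{v,t}\otimes\text{uniform}$.

Let $e_t=\{i,j\}$. Under $P_t$, the pair $(z_i,z_j)$ has the product law $\pi_t$, and $r_{e_t}$ is uniform and independent of it. The other shares held by $i$ and $j$ belong to distinct edges, so they are independent and uniform. Hence $X_i$ and $X_j$ are independent under $P_t$.

By (C1), their marginals are the same as under $P_{t-1}$. Since $P_t/P_{t-1}$ depends only on $(X_i,X_j)$, we conclude that
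$$P_t=T_{e_t}P_{t-1}.$$

Finally, the choice of the lists gives
$$\mathrm{TV}(P_t,P_{t-1})=\tfrac12\sum_u\pi_t(u)\int\chi_t\,d\nu.$$
As $\eta\to0$, the right side tends to
$$\tfrac12\sum_G\mu_t(G)\left|1-\frac{\mu_{t-1}(G)}{\mu_t(G)}\right|=\mathrm{TV}(\mu_t,\mu_{t-1})>1-\gamma,$$
where $G$ ranges over the $e_t$-groups and $\mu$ is unperturbed. A sufficiently small $\eta$ completes the proof. ∎

## C Failure for Gaussians: proof of Proposition 5.2

In this appendix, $\Sigma_t$ is the covariance after step $t$ and $K_t=\Sigma_t^{-1}$. Balancing $e$ changes only the $e\times e$ block of the precision matrix, to which it adds
$$\operatorname{diag}(\Sigma_{ee})^{-1}-\Sigma_{ee}^{-1}.\tag{7}$$

**A degenerate system.** Choose distinct real numbers $\lambda_v$ so that the open intervals spanned by $e_1$ and $e_2$ are disjoint. Let $A$ be the matrix with rows $a_v=(1,\lambda_v)$, and let $A_e$ be its invertible submatrix on an edge $e$. For a positive definite $2\times2$ matrix $C$,
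$$a_iCa_j^\top=C_{22}(\lambda_i-\lambda^*)(\lambda_j-\lambda^*)+\det C/C_{22},\qquad\lambda^*=-C_{12}/C_{22}.$$
This can vanish only if $\lambda^*$ lies strictly between $\lambda_i$ and $\lambda_j$. So no covariance of the form $ACA^\top$ is balanced.

Put $M_t^*=A_{e_{t+1}}A_{e_t}^{-1}$. In the degenerate system, the vector $d_t$ of variances on $e_t$ satisfies
$$d_{t+1}=(M_t^*\circ M_t^*)d_t,$$
where $\circ$ is the entrywise product. The row of any vertex outside $e_t$ is strictly positive. In particular, no factor has a zero column. Every vertex misses some edge, so the product $W$ over one sweep is strictly positive.

Let $Wd^*=\rho d^*$ with $d^*>0$, and start from $d_1=d^*$. Put $C_t=A_{e_t}^{-1}\operatorname{diag}(d_t)A_{e_t}^{-\top}$. Hadamard's inequality gives $\det C_{t+1}\ge\det C_t$, with equality only if $C_{t+1}=C_t$. Equality throughout a sweep would give a balanced covariance. Since $C_{m+1}=\rho C_1$, it follows that $\rho>1$.

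**Nearby nondegenerate systems.** Let $K^*$ be the orthogonal projector onto the complement of the range of $A$. For $r=V\setminus e$, the block $K^*_{rr}$ is positive definite, and $-(K^*_{rr})^{-1}K^*_{re}=A_rA_e^{-1}$.

The matrix $M_t$ that regresses $X_{e_{t+1}}$ on $X_{e_t}$ is therefore a continuous function of $K_t$ near $K^*$, with value $M_t^*$ there. After step $t$,
$$(\Sigma_t)_{e_{t+1}e_{t+1}}\succeq M_t\operatorname{diag}(d_t)M_t^\top,\qquad d_{t+1}\ge(M_t\circ M_t)d_t.\tag{8}$$

Fix $\rho'\in(1,\rho)$. Choose a ball of radius $\varepsilon$ around $K^*$ in which the matrices $M_t$ are uniformly invertible and every product over a sweep maps $d^*$ to at least $\rho'd^*$.

Suppose that $\|K_0-K^*\|<\varepsilon/2$ and $(\Sigma_0)_{e_1e_1}\succ\Lambda I$. As long as the precision matrices remain in the ball, (8) gives
$$(\Sigma_t)_{e_{t+1}e_{t+1}}\succeq c\Lambda(\rho')^{t/m}I,$$
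with $c>0$ independent of $\Lambda$. By (7), the total change in precision is $O(1/\Lambda)$. For large $\Lambda$ this is less than $\varepsilon/2$. By induction, the iterates never leave the ball, and the variances grow at least geometrically.

The conditions on $K_0$ are open. They hold for $K_0=K^*+\varepsilon'I$ when $\varepsilon'>0$ is small.

Finally, $\log\det\Sigma_t-\log\det\Sigma_{t-1}=2I_t$. With $r=V\setminus e_t$, we also have
$$\det\Sigma_t=\frac{\det\operatorname{diag}(d_t)}{\det(K_t)_{rr}}\ \ge\ c'(\rho')^{2t/m}$$
for some $c'>0$. Hence $\liminf_T T^{-1}\sum_{t\le T}I_t\ge(\log\rho')/m>0$. ∎
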